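# Odd Sigmoidal Networks Without Stable Clusters: The Least Algebraic Connectivity Is of Order 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the gap between the existence and the stability of clustered equilibria in multi-agent systems with nonlinear interactions. The agents lie on a connected, simple, undirected graph and average a sigmoidal signal of their neighbors' states. The signal is odd, non-decreasing, Lipschitz, concave on the positive side, and has slope $K>1$ at the origin. Clustered equilibria exist as soon as $K(1-\mu)>1$, where $\mu$ is the normalized algebraic connectivity. For every $N\ge 2\cdot10^6$, we construct a graph on $N$ agents with $\mu\le 10^6/N$ on which, for every such signal, no clustered equilibrium is stable and almost every trajectory reaches consensus. The gain needed for existence thus tends to one, while no gain suffices for stability. We then prove that the order $1/N$ is optimal. On every graph with $\mu<1/(288N)$, the hyperbolic tangent and the saturation both have an exponentially stable clustered equilibrium at all sufficiently large gains.

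## I. Introduction

Agents that average their neighbors' states on a connected network end up agreeing. If they average a nonlinear *signal* of those states instead, disagreement can persist although the network is fixed and every interaction is cooperative. Sigmoidal signals are the standard choice in models of collective decision-making [1]–[3].

The *existence* of such disagreement is well understood. Let $K$ be the Lipschitz constant of the signal and $\lambda_{N-1}$ the second-largest eigenvalue of the normalized adjacency matrix. Fontan and Altafini [3] related equilibria of mixed sign to $\lambda_{N-1}$ for smooth sigmoids. Couthures, Bainier, Varma, Lasaulce and Morărescu [4] proved that, for any non-decreasing Lipschitz signal, all equilibria are synchronized when $K\lambda_{N-1}<1$. They also showed that this threshold is sharp. It has since been used to tune community detection algorithms [5], [6].

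Less is known about *stability*. The equilibria that appear at the threshold may be stable or unstable [7]. In [4, Example 1], a path of five agents with signal $\tanh(Kx)$ acquires clustered equilibria at $K=\sqrt2$, and they become stable only at $K\approx2.463$. Recent sufficient conditions for persistent clusters require groups in which every member has enough of its links inside its group [6], [8]. In the other direction, the spectral criterion excludes clusters at every gain only if $\lambda_{N-1}\le0$, as on complete and complete bipartite graphs [4].

This paper asks how long the delay between existence and stability can be, and how weakly connected a network must be before stable clusters become unavoidable. Related models suggest opposite answers. Scalar reaction–diffusion equations with Neumann conditions on convex domains have no stable patterns [9], [10]. On lattices and finite networks, however, a strong bistable nonlinearity *pins* fronts and creates many stable patterns [11], [12]. Our main contributions are:

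- *No Stable Clusters at Any Gain:* For all large $N$, we construct a graph with $1-\lambda_{N-1}=O(1/N)$ on which almost every trajectory reaches consensus. One graph works for all signals that are odd, non-decreasing, Lipschitz and concave on $[0,1]$, with $K>1$ (Theorem 1). For these signals, the threshold of [4] therefore cannot be upgraded to a criterion for stable clustering, whatever finite factor is allowed in the gain.

- *A Matching Lower Bound:* If $1-\lambda_{N-1}<1/(288N)$, the two signals simulated in [4], the hyperbolic tangent and the saturation, have exponentially stable clusters above an explicit gain (Theorem 2). No community structure is assumed. The order $1/N$ in the construction is thus optimal.

We know of no earlier family of graphs with $\lambda_{N-1}\to1$ for which stable clusters are excluded at every gain.

Several tools are borrowed. The energy functions are Hopfield's [13], [14], and the use of unordered sets comes from monotone systems theory [15]. Lemma 4 adapts to a graph the identity that gives the direction of a front in a neural field [16]. The invasion of a narrowing domain by a front has a continuous counterpart in [17]. Local improvement of a cut, used in Lemma 7, is a standard approach to internal partitions of graphs [18]. The new steps are a graph whose drift defeats pinning uniformly in the signal, and an analysis of the cut improvement that gives the matching order.

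Section II introduces the model, and Section III collects its qualitative properties. Section IV presents the construction. Section V proves the lower bound, and Section VI concludes.

**Notation.** The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$. We write $x\le x'$ if $x_i\le x'_i$ for all $i$, and $x\ll x'$ if all these inequalities are strict. Scalar functions act on vectors componentwise, and $\operatorname{sign}(0)=0$. The principal submatrix of $P$ indexed by $\mathcal U$ is $P_{\mathcal U}$, and $\operatorname{spr}$ denotes the spectral radius. The *slopes* of a function on an interval are its difference quotients there.

## II. A Framework for Stable Clustering with Sigmoidal Interactions

### A. Graph Structure and Algebraic Connectivity

**Standing Assumption 1.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, connected and simple, and has $N\ge3$ vertices.

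Let $A$ be its adjacency matrix. Agent $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $\Delta=\max_i d_i$. Put $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$. The eigenvalues of $P$ are $\lambda_1\le\dots\le\lambda_{N-1}<\lambda_N=1$. The *algebraic connectivity* is

$$
\mu(\mathcal G):=1-\lambda_{N-1}=\min_{\phi\notin\operatorname{Span}(\mathbf 1)}\frac{\sum_{\{i,j\}\in\mathcal E}(\phi_i-\phi_j)^2}{\sum_i d_i(\phi_i-\bar\phi)^2},\tag{1}
$$

where $\bar\phi$ is the degree-weighted mean of $\phi$. For $\mathcal S\subseteq\mathcal V$, let $\operatorname{vol}(\mathcal S)=\sum_{i\in\mathcal S}d_i$, and let $\partial\mathcal S$ be the set of edges leaving $\mathcal S$.

**Lemma 1 (Cheeger inequality [19, Theorem 2.2]).** Let $\Phi$ be the minimum of $|\partial\mathcal S|/\operatorname{vol}(\mathcal S)$ over non-empty sets with $\operatorname{vol}(\mathcal S)\le\operatorname{vol}(\mathcal V)/2$. Then $\mu(\mathcal G)\ge\Phi^2/2$.

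### B. Dynamics and Signal Function

As in [4], the state evolves in the forward invariant set $\mathcal X=[-1,1]^N$ according to

$$
\dot x=P\,s(x)-x.\tag{2}
$$

An equilibrium is *fully synchronized* (FSE) if it is a multiple of $\mathbf 1$, and *non-fully synchronized* (NFSE) otherwise.

**Standing Assumption 2.** The signal $s:[-1,1]\to[-1,1]$ is a *sigmoid*: it is odd, non-decreasing, Lipschitz and concave on $[0,1]$, with gain $K:=s'(0)>1$.

The gain is also the Lipschitz constant of $s$. Examples are $\tanh(Kx)$ and $\operatorname{sat}(Kx)=\max(-1,\min(1,Kx))$. Gains $K\le1$ are left out because they produce no NFSE on any graph [4, Theorem 3].

Throughout, we write
$$g(u):=s(u)-u.$$
This function is odd and concave on $[0,1]$, with $g'(0)>0$ and $g(1)\le0$. It therefore has a unique zero $c\in(0,1]$, and it is positive on $(0,c)$ and negative on $(c,1]$. The FSE are $\mathbf 0$ and $\pm c\mathbf 1$.

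**Definition 1.** A graph is *cluster-free* if, for every sigmoid, (2) has no Lyapunov stable NFSE.

## III. Qualitative Behavior: Order, Convergence and Existence of Clusters

The results of this section are essentially known. We include proofs because the saturation is neither smooth nor strictly increasing.

**Lemma 2.** The following statements hold for (2).

i) If two trajectories satisfy $x(0)\le x'(0)$, then $x'(t)-x(t)\ge e^{-t}(x'(0)-x(0))$ for all $t\ge0$.

ii) If $x(0)\gg\mathbf 0$, then $x(t)\to c\mathbf 1$. The basins of $c\mathbf 1$ and $-c\mathbf 1$ are open in $\mathcal X$.

iii) Every NFSE has entries of both signs, all of which lie in $[-c,c]$.

iv) Every $\omega$-limit point is an equilibrium.

*Proof:* i) The difference $\delta=x'-x$ satisfies $\frac{d}{dt}(e^t\delta)=P\Theta(t)\,e^t\delta$, where $\Theta(t)$ is a diagonal matrix of slopes of $s$. Since $P\Theta(t)$ is bounded and entrywise non-negative, $e^t\delta$ is non-decreasing.

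ii) By i), the trajectory lies between two synchronized trajectories. These solve $\dot u=g(u)$ from positive initial values, so they tend to $c$. Openness follows from continuous dependence on initial conditions and from oddness.

iii) Let $x\ge\mathbf 0$ be an equilibrium. If $x_i=0$, then all neighbors of $i$ are at $0$, so $x=\mathbf 0$ by connectedness. Otherwise $x=c\mathbf 1$ by ii). The case $x\le\mathbf 0$ is symmetric. Finally, at any equilibrium, $u=\max_i|x_i|$ satisfies $u\le s(u)$, whence $u\le c$.

iv) See Appendix A. ∎

The next statement is the existence result of [3] and [4, Proposition 4], in a form that covers all sigmoids.

**Proposition 1.** If $K\lambda_{N-1}>1$, then (2) has an NFSE.

*Proof:* See Appendix B. ∎

## IV. Weakly Connected Networks Without Stable Clusters

### A. The Construction

The graph is a large clique with a long tail whose degrees increase slowly toward the clique. The tail makes $\mu$ small, and the increase in degree pushes every front away from the clique.

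Fix $N\ge2\cdot10^6$ and set

$$
n=\lfloor N/240\rfloor,\qquad M=N-n,\qquad \varepsilon=\frac{20}{\sqrt n},\qquad q=1+\varepsilon.
$$

**Definition 2.** The graph $\mathcal G_N$ has vertex set $\{n+1,\dots,n+N\}$. Two vertices $i<j$ are adjacent if and only if $j\le qi$ or $i>2n$.

The *tail* is $\mathcal T=\{n+1,\dots,2n\}$. The other $M$ vertices form a clique $\mathcal Q$. We split it into the *junction* $\mathcal J=\{j\in\mathcal Q: j\le2qn\}$ and the *core* $\mathcal C=\mathcal Q\setminus\mathcal J$. Put

$$r=\varepsilon n,\qquad \sigma=\varepsilon+\varepsilon/q,\qquad \rho=r/M.$$

Since $n\ge8333$ and $M\ge239n$, we have

$$
\varepsilon\le\tfrac14,\qquad \varepsilon r=400,\qquad r\ge1800,\qquad \rho\le\frac{20}{239\sqrt n}<10^{-3}.\tag{3}
$$

We will use two consequences of the definition.

- **(G1)** The neighbors of $i\in\mathcal T$ are the integers $j\ne i$ in $[i/q,qi]$ that exceed $n$. Hence $r-1\le d_i\le\sigma i$, where $r\le\sigma i\le4r$. An edge with an end in $\mathcal T$ joins labels that differ by at most $2r$.
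- **(G2)** We have $|\mathcal J|\le2r$. Each vertex of $\mathcal J$ has at most $2r$ neighbors in $\mathcal T$, and the vertices of $\mathcal C$ have none.

Consecutive labels are adjacent, so $\mathcal G_N$ is connected.

**Theorem 1 (No Stable Clusters at Any Gain).** Let $N\ge2\cdot10^6$. Then $\mu(\mathcal G_N)\le10^6/N$. Moreover, the following statements hold on $\mathcal G_N$ for every sigmoid.

i) The set $\Gamma\subset\mathcal X$ of initial conditions whose trajectories converge to neither $c\mathbf 1$ nor $-c\mathbf 1$ contains no two points $x\ll x'$. It has Lebesgue measure zero.

ii) No NFSE is Lyapunov stable, although NFSE exist whenever $K>(1-10^6/N)^{-1}$.

We first show that the clique cannot be close to $c$ while part of the tail disagrees. We then deduce that, at every NFSE, almost all of the clique lies in a region where $s$ is expanding.

### B. Absence of Pinned Fronts in the Tail

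For $i,k\in\mathcal T$, define

$$
F_{ik}=\frac{|\{j\in\mathcal N_i: j>k\}|}{d_i},\qquad H_{ik}=F_{ik}+F_{ki}-1.
$$

The symmetric matrix $H$ measures the bias of the tail toward the clique. Some of its entries are negative because degrees are integers, and these entries could pin a front. The next lemma shows that the bias outweighs them.

**Lemma 3.** Every $\omega\in\mathbb R^{\mathcal T}$ with $\omega\ge\mathbf 0$ satisfies
$$\omega^\top H\omega\ge\frac3n\Big(\sum_i\omega_i\Big)^2.$$

*Proof:* Let $i\le k$. Then $H_{ik}=F_{ik}-(1-F_{ki})$, and $1-F_{ki}$ is the fraction of neighbors of $k$ with label at most $i$. If $k>qi$, both terms vanish.

Suppose now that $\ell:=qi-k\ge0$. At least $\ell-1$ neighbors of $i$ exceed $k$, so $F_{ik}\ge(\ell-1)/(\sigma i)$.

To bound $1-F_{ki}$, enlarge $\mathcal N_k$ to the set of all integers $j\ne k$ in $[k/q,qk]$. The added integers are at most $n<i$, so the fraction of elements that are at most $i$ does not decrease. The enlarged set has more than $\sigma k-2$ elements. At most $i-k/q+1=\ell/q+1$ of them are at most $i$. Adding $2$ to the numerator and denominator of a fraction in $[0,1]$ does not decrease it, so

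$$
1-F_{ki}\le\frac{\ell/q+3}{\sigma k}\le\frac{\ell/q+3}{\sigma i},\qquad\text{and}\qquad H_{ik}\ge\frac{\varepsilon\ell/q-4}{\sigma i}.
$$

If $k-i\le r/2$, then $\ell\ge r/2$, and $\varepsilon\ell/q\ge160$ by (3). Using $r\le\sigma i\le4r$, we obtain for all $i,k\in\mathcal T$

$$
H_{ik}\ge\begin{cases}39/r&\text{if }|i-k|\le r/2,\\ -4/r&\text{if }r/2<|i-k|\le2r,\\ 0&\text{if }|i-k|>2r.\end{cases}
$$

Cut $(n,2n]$ into consecutive half-open intervals of length $r/2$, the last one possibly shorter. There are at most $2n/r+1$ of them. Let $w_l$ be the sum of the $\omega_i$ over the $l$-th interval. Two labels at distance at most $2r$ lie in intervals whose indices differ by at most $4$. Therefore,

$$
\omega^\top H\omega\ge\frac{39}r\sum_l w_l^2-\frac4r\sum_{1\le|l-l'|\le4}w_lw_{l'}\ge\frac7r\sum_l w_l^2\ge\frac7{2n+r}\Big(\sum_l w_l\Big)^2.
$$

The last step is the Cauchy–Schwarz inequality. The claim follows from $r\le n/4$. ∎

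**Lemma 4 (Invasion of the Tail).** If an equilibrium $x$ on $\mathcal G_N$ has a negative entry, then
$$\min_{j\in\mathcal Q}x_j<(1-n^{-1/2})\,c.$$

*Proof:* Let $\alpha=\min_{\mathcal V}x_i\in[-c,0)$ and $\beta=\min_{\mathcal Q}x_j\le c$. Assume that $\beta\ge(1-n^{-1/2})c$.

Define $\xi_i=\min_{j\ge i}x_j$ on $\mathcal T$ and $\xi_j=\beta$ on $\mathcal Q$. Then $\xi\le x$, and $\xi_i$ is non-decreasing in $i$, from $\alpha$ to $\beta$. For $i\in\mathcal T$, put $\omega_i=s(\xi_{i+1})-s(\xi_i)\ge0$. The sum of these increments is $\Omega=s(\beta)-s(\alpha)\ge\beta$.

If $\omega_i>0$, then $\xi_i<\xi_{i+1}$, which forces $\xi_i=x_i$. For such $i$, the equilibrium equation gives

$$
\xi_i=(Ps(x))_i\ge(Ps(\xi))_i=s(\alpha)+\sum_{k\in\mathcal T}F_{ik}\,\omega_k.
$$

Multiply by $\omega_i$, sum over $i$, and symmetrize:

$$
\sum_i\xi_i\omega_i\ge s(\alpha)\Omega+\tfrac12\Omega^2+\tfrac12\omega^\top H\omega=\int_\alpha^\beta s(u)s'(u)\,du+\tfrac12\omega^\top H\omega.
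$$

On the other hand, $\xi_i\omega_i\le\int_{\xi_i}^{\xi_{i+1}}u\,s'(u)\,du$. Together with Lemma 3, this yields

$$
\frac{3\beta^2}{2n}\le-\int_\alpha^\beta g(u)s'(u)\,du.\tag{4}
$$

The integrand is odd and is non-negative on $[0,c]$. The right-hand side of (4) thus equals $\int_\beta^{|\alpha|}gs'$, which is at most $\int_\beta^c gs'$. On $[\beta,c]$ we have $g\le c-\beta$, and $s(c)-s(\beta)\le c-\beta$. Consequently,

$$\frac{3\beta^2}{2n}\le(c-\beta)^2\le\frac{c^2}n.$$

This is impossible because $\beta\ge0.98\,c$. ∎

### C. Location of the Clique at Equilibrium

**Lemma 5.** Let $x$ be an NFSE on $\mathcal G_N$. Put $y=s(x)$, $Y=\max_i|y_i|$ and $\gamma=\max_i|g(x_i)|$. Then all core agents share a value $m$, and

$$
\text{i) }\ \max_{j\in\mathcal Q}|x_j-m|\le5\rho Y,\qquad\text{ii) }\ |g(m)|\le3\rho\gamma,\qquad\text{iii) }\ Y\le n\gamma/2.
$$

*Proof:* i) For $j\in\mathcal Q$, the equilibrium equation can be written as

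$$
(M-1)x_j+s(x_j)=\sum_{k\in\mathcal Q}y_k+\sum_{i\in\mathcal N_j\cap\mathcal T}(y_i-x_j).
$$

The left-hand side is a function of $x_j$ with slopes at least $M-1$. The last sum is empty for $j\in\mathcal C$, so all core agents share a value $m$. For $j\in\mathcal J$, the last sum has modulus at most $4rY$, by (G2) and $|x_j|\le Y$. Hence $|x_j-m|\le4rY/(M-1)\le5\rho Y$.

ii) Summing the equations $Dx=Ay$ gives $\sum_i d_ig(x_i)=0$. Separating the core from the rest, we get

$$
(M-2r)(M-1)\,|g(m)|\le\operatorname{vol}(\mathcal T\cup\mathcal J)\,\gamma\le\big(4rn+2r(M+2r)\big)\gamma.
$$

The claim follows from $M\ge239n$ and (3).

iii) Define $h_i=i$ on $\mathcal T\cup\mathcal J$ and $h_i=3n$ on $\mathcal C$. We claim that

$$
(Ph)_i-h_i\ge8\qquad\text{for all }i\notin\mathcal C.\tag{5}
$$

A vertex $i\in\mathcal T$ has $p=\lfloor\varepsilon i\rfloor$ consecutive neighbors above it and $p'\le\varepsilon i/q$ consecutive neighbors below it. None of them is in $\mathcal C$. Thus

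$$
(Ph)_i-h_i=\frac{p(p+1)-p'(p'+1)}{2(p+p')}\ge\frac{p-p'}2\ge\frac{400/q-1}2\ge8.
$$

A vertex $j\in\mathcal J$ has at least $M-2r$ neighbors in $\mathcal C$, where $h$ exceeds $h_j$ by at least $n/2$. It has at most $4r$ other neighbors, where $h$ differs from $h_j$ by at most $2r$. As $r^2=400n$, the sum of these differences is at least $(M-2r)n/2-3200n\ge Mn/4$. Dividing by $d_j\le2M$ proves (5).

Now $(I-P)y=g(x)$. By (5), each of the two vectors

$$
v^\pm=\pm\big(y-s(m)\mathbf 1\big)-\tfrac\gamma8\,(3n\mathbf 1-h)
$$

satisfies $v^\pm_i\le(Pv^\pm)_i$ outside $\mathcal C$, and it vanishes on $\mathcal C$. Since the graph is connected, the maximum of $v^\pm$ is attained on $\mathcal C$. Hence $|y_i-s(m)|\le n\gamma/4$ for all $i$. By Lemma 2-iii), $y$ has entries of both signs, so $Y\le\max_i y_i-\min_i y_i\le n\gamma/2$. ∎

**Proposition 2 (A Common Expanding Region).** For every sigmoid, there exist a non-empty set $\mathcal U$ of vertices of $\mathcal G_N$ and numbers $\tau,\kappa>0$ such that:

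i) all slopes of $s$ on $[-\tau,\tau]$ are at least $\kappa$;

ii) $\kappa\operatorname{spr}(P_{\mathcal U})>1$;

iii) every equilibrium other than $\pm c\mathbf 1$ satisfies $|x_j|<\tau$ for all $j\in\mathcal U$.

*Proof:* If there is no NFSE, take $\mathcal U=\mathcal V$, $\kappa=(1+K)/2$ and $\tau$ small. Assume from now on that an NFSE exists. The equilibrium $\mathbf 0$ satisfies iii) for any $\tau>0$.

Let $\theta$ maximize the concave function $g(u)-u/n$ on $[0,c]$. Then all slopes of $g$ on $[-\theta,\theta]$ are at least $1/n$, and $g(u)\le g(\theta)+u/n$ on $[0,c]$. Note that $\theta$ depends only on the signal and on $n$.

Let $x$ be any NFSE, with $m$, $Y$ and $\gamma$ as in Lemma 5. By Lemma 5-iii), we have $\gamma>0$ and $\gamma\le g(\theta)+Y/n\le g(\theta)+\gamma/2$. Therefore $\gamma\le2g(\theta)$, so $0<\theta<c$. Lemma 5 now gives

$$
g(|m|)\le6\rho\,g(\theta),\qquad Y\le n\,g(\theta).\tag{6}
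$$

Suppose that $|m|\ge\theta$. Replacing $x$ by $-x$ if necessary, we may take $m>0$. Concavity on $[\theta,c]$ gives $g(m)\ge g(\theta)(c-m)/c$, so $c-m\le6\rho c$ by (6). By Lemma 5-i), $Y\le c$ and (3),

$$
\min_{j\in\mathcal Q}x_j\ge(1-11\rho)c\ge(1-n^{-1/2})c.
$$

This contradicts Lemma 4. Hence $|m|<\theta$. Concavity on $[0,\theta]$ gives $g(|m|)\ge g(\theta)|m|/\theta$, and so

$$
|m|\le6\rho\,\theta.\tag{7}
$$

We distinguish two cases, which depend on the signal but not on $x$.

*Case 1: $g(\theta)\ge8\rho\theta$.* Since $g$ is strictly increasing on $[0,\theta]$, there is a unique $\tau\in(0,\theta)$ with $g(\tau)=g(\theta)/2$. By (6), $|m|<\tau$. By concavity and oddness, the slopes of $g$ on $[-\tau,\tau]$ are at least

$$\frac{g(\theta)-g(\tau)}{\theta-\tau}\ge4\rho.$$

Take $\mathcal U=\mathcal C$ and $\kappa=1+4\rho$. Every row of $P_{\mathcal C}$ sums to $(|\mathcal C|-1)/(M-1)\ge1-3\rho$, and $(1+4\rho)(1-3\rho)>1$.

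*Case 2: $g(\theta)<8\rho\theta$.* By Lemma 5-i), (6) and (7), every $j\in\mathcal Q$ satisfies

$$|x_j|\le(6\rho+40n\rho^2)\,\theta<\theta,$$

since $n\rho^2<0.01$ by (3). Take $\mathcal U=\mathcal Q$, $\tau=\theta$ and $\kappa=1+1/n$. The matrix $P_{\mathcal Q}$ is self-adjoint for the degree-weighted inner product. The Rayleigh quotient of the constant vector gives

$$
\operatorname{spr}(P_{\mathcal Q})\ge\frac{M(M-1)}{M(M-1)+4r^2}\ge\frac1{1+5\rho^2}>\frac1{1+1/n}.
$$

In both cases, i)–iii) hold. ∎

### D. Proof of Theorem 1

*Connectivity.* In (1), take $\phi_i=2n+1-i$ on $\mathcal T$ and $\phi=0$ on $\mathcal Q$. By (G1), the numerator is at most $n\sum_{1\le l\le2r}l^2\le3nr^3$. Since $\phi$ is supported on $\mathcal T$, the Cauchy–Schwarz inequality bounds the denominator from below by

$$
\Big(1-\frac{\operatorname{vol}(\mathcal T)}{\operatorname{vol}(\mathcal V)}\Big)\sum_i d_i\phi_i^2\ge\Big(1-\frac{4rn}{M(M-1)}\Big)\frac{(r-1)n^3}3\ge0.3\,rn^3.
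$$

Thus $\mu(\mathcal G_N)\le10r^2/n^2=4000/n\le10^6/N$, where we used $N\le241n$.

*Item i).* Suppose that two trajectories start from points $x(0)\ll x'(0)$ of $\Gamma$. By Lemma 2, their $\omega$-limit sets consist of equilibria other than $\pm c\mathbf 1$. By Proposition 2-iii), both $x_j(t)$ and $x'_j(t)$ lie in $(-\tau,\tau)$ for all $j\in\mathcal U$ and all large $t$.

By Lemma 2-i), the difference $\delta=x'-x$ satisfies $\delta(t)\gg\mathbf 0$ at all times. Dropping the non-negative contributions of agents outside $\mathcal U$, we obtain for large $t$

$$
\dot\delta_{\mathcal U}\ge(\kappa P_{\mathcal U}-I)\,\delta_{\mathcal U}.
$$

Let $v$ be a non-negative left Perron eigenvector of $P_{\mathcal U}$. Then $v^\top\delta_{\mathcal U}$ is positive and grows exponentially, at rate at least $\kappa\operatorname{spr}(P_{\mathcal U})-1>0$. This contradicts the boundedness of $\mathcal X$.

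The closed set $\Gamma$ therefore meets each line parallel to $\mathbf 1$ in at most one point. By Fubini's theorem, it has measure zero.

*Item ii).* By i), every neighborhood in $\mathcal X$ of an NFSE contains initial conditions whose trajectories converge to $c\mathbf 1$ or $-c\mathbf 1$. Hence no NFSE is stable. Their existence follows from Proposition 1. ∎

**Remark 1 (Uniform Perturbations).** Let $x$ be an NFSE on $\mathcal G_N$, and let $\eta\ne0$ satisfy $x+\eta\mathbf 1\in\mathcal X$. By Theorem 1-i) and Lemma 2-i), the trajectory from $x+\eta\mathbf 1$ converges to $\operatorname{sign}(\eta)\,c\mathbf 1$. Uniform influences do not enter the bound of [4, Theorem 5] on disagreement *within* a cluster. On $\mathcal G_N$, an arbitrarily small uniform shift nevertheless erases all disagreement *between* clusters.

**Remark 2 (Role of Concavity).** Concavity cannot be dropped from Theorem 1. On any graph with $K\lambda_{N-1}>1$, let $v\in\mathcal X$ be an eigenvector for $\lambda_{N-1}$. There is an odd, non-decreasing, $K$-Lipschitz staircase signal that equals $v_i$ near $\lambda_{N-1}v_i$ for each $i$. For this signal, $\lambda_{N-1}v$ is an NFSE with Jacobian $-I$.

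## V. The Sharp Order of Connectivity for Stable Clustering

We now show that a cluster-free graph cannot have algebraic connectivity of smaller order than $1/N$.

**Theorem 2 (Weak Connectivity Forces Stable Clusters).** Suppose that

$$
\mu(\mathcal G)<\max\Big\{\frac1{288N},\ \frac1{32\Delta^2}\Big\}.
$$

Then (2) has a locally exponentially stable NFSE for $s(x)=\operatorname{sat}(Kx)$ whenever $K\ge2\Delta$. It also has one for $s(x)=\tanh(Kx)$ whenever $K\ge13\Delta\ln\Delta$.

The proof passes through a combinatorial object.

### A. From Locked Patterns to Stable Equilibria

**Definition 3.** A vector $y\in\{-1,0,1\}^N$ is *locked* if $y=\operatorname{sign}(Ay)$ and no two adjacent agents both have value $0$. It is *mixed* if it has entries of both signs.

**Example 1.** On the path with five agents, $(1,1,0,-1,-1)$ is locked and mixed. It is the sign pattern of the stable NFSE in [4, Example 1].

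**Lemma 6.** If $\mathcal G$ has a mixed locked vector, then the conclusions of Theorem 2 hold.

*Proof:* For the stated gains, both signals satisfy

$$
1-s\Big(\frac1{2\Delta}\Big)\le\frac1{4K\Delta},\qquad s\text{ is }\frac1{4K}\text{-Lipschitz on }\Big[\frac1{2\Delta},1\Big].\tag{8}
$$

This is immediate for the saturation. For the hyperbolic tangent, use $1-\tanh u\le2e^{-2u}$ and $\tanh'u\le4e^{-2u}$. Since $\Delta\ge2$, the condition $K\ge13\Delta\ln\Delta$ implies $K\ge\Delta$ and $e^{K/\Delta}\ge16K^2$, which give (8).

Let $y$ be mixed and locked, and let $\mathcal Z$ be its zero set. On $\mathcal Z$ we have $(Py)_i=0$, and elsewhere $y_i(Py)_i\ge1/\Delta$. Define

$$
\|v\|_*=\max\Big\{\max_{i\notin\mathcal Z}|v_i|,\ 2K\max_{i\in\mathcal Z}|v_i|\Big\},
$$

and consider the sets

$$
\mathcal R=\Big\{x\in\mathcal X:\|x-Py\|_*\le\tfrac1{2\Delta}\Big\}\ \subseteq\ \mathcal R'=\Big\{x\in\mathcal X:y_ix_i\ge\tfrac1{2\Delta}\text{ for all }i\notin\mathcal Z\Big\}.
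$$

Let $\Psi(x)=Ps(x)$. For $x\in\mathcal R$, the quantity $|s(x_i)-y_i|$ is at most $1/(4K\Delta)$ outside $\mathcal Z$ by (8), and at most $1/(4\Delta)$ on $\mathcal Z$. No agent of $\mathcal Z$ has a neighbor in $\mathcal Z$. Hence $|\Psi_i(x)-(Py)_i|$ is at most $1/(4K\Delta)$ on $\mathcal Z$ and at most $1/(4\Delta)$ elsewhere. In particular, $\Psi(\mathcal R)\subseteq\mathcal R$.

Next, let $x,x'\in\mathcal R'$ and $\nu=\|x-x'\|_*$. Then $|s(x_i)-s(x'_i)|$ is at most $\nu/(4K)$ outside $\mathcal Z$ and at most $\nu/2$ on $\mathcal Z$. The same reasoning gives $\|\Psi(x)-\Psi(x')\|_*\le\nu/2$.

The contraction $\Psi$ thus has a fixed point $x^*\in\mathcal R$, and $y_ix_i^*\ge3/(4\Delta)$ for $i\notin\mathcal Z$. So $x^*$ is an NFSE, and $\mathcal R'$ is a neighborhood of it in $\mathcal X$. Variation of constants and Grönwall's inequality yield

$$\|x(t)-x^*\|_*\le e^{-t/2}\|x(0)-x^*\|_*$$

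for $x(0)$ close to $x^*$. ∎

### B. From Sparse Cuts to Locked Patterns

**Lemma 7.** If $\mathcal G$ has no mixed locked vector, then every non-empty $\mathcal S$ with $\operatorname{vol}(\mathcal S)\le\operatorname{vol}(\mathcal V)/2$ satisfies

$$
\operatorname{vol}(\mathcal S)\le\min\{4\Delta,\ 12\sqrt N\}\,|\partial\mathcal S|.
$$

*Proof:* Let $b=|\partial\mathcal S|$. Start from $y=1$ on $\mathcal S$ and $y=-1$ elsewhere, and apply the following moves for as long as possible.

- (a) If $y_i\ne\operatorname{sign}((Ay)_i)$ for some $i$, replace $y_i$ by this sign.
- (b) If no move (a) is available and two adjacent agents have value $0$, set both to $1$.

The integer $E(y)=\sum_{\{i,j\}\in\mathcal E}(1-y_iy_j)$ is non-negative and starts at $2b$. A move (a) that writes $0$ leaves $E$ unchanged and increases the number of zeros. A move (a) that writes $\pm1$ lowers $E$ by at least $1$. A move (b) lowers $E$ by exactly $1$, since both agents have $(Ay)_i=0$ before the move. The process therefore stops, and it stops at a locked vector.

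By hypothesis, this vector is not mixed. It has no zero entry either, because the neighbors of a zero would all carry the same non-zero value. So it equals $\mathbf 1$ or $-\mathbf 1$. Let $\mathcal W$ be the one of $\mathcal S$ and $\mathcal V\setminus\mathcal S$ whose sign has been reversed.

At most $2b$ moves write non-zero values, and each writes at most two. Hence $|\mathcal W|\le4b$, and

$$\operatorname{vol}(\mathcal S)\le\operatorname{vol}(\mathcal W)\le4\Delta b.$$

For the second bound, we show that $\mathcal W$ contains no dense subgraph. Let $\mathcal W'\subseteq\mathcal W$ induce a subgraph of minimum degree $d\ge1$. Call an agent *displaced* if its current value differs from its initial one. The number of displaced agents in $\mathcal W'$ goes from $0$ to $|\mathcal W'|>d$. It rises by at most one per move, since move (b) acts only on agents that are already displaced.

At some stage this number equals $k=\lceil d/2\rceil$. Each displaced agent of $\mathcal W'$ then has at least $d-k+1\ge d/2$ non-displaced neighbors in $\mathcal W'$. All agents of $\mathcal W$ started with the same value, so each of these edges contributes at least $1$ to $E$. Thus $d^2/4\le2b$, that is, $d\le\sqrt{8b}$.

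Deleting vertices of minimum degree one at a time shows that $\mathcal W$ spans at most $\sqrt{8b}\,|\mathcal W|$ edges. Moreover, $|\mathcal W|\le\min\{N,4b\}\le2\sqrt{Nb}$. Since $N\ge3$,

$$
\operatorname{vol}(\mathcal S)\le\operatorname{vol}(\mathcal W)\le2\sqrt{8b}\cdot2\sqrt{Nb}+b=\big(8\sqrt{2N}+1\big)b\le12\sqrt N\,b.\qquad∎
$$

*Proof of Theorem 2:* If there were no mixed locked vector, Lemmas 7 and 1 would give both $\mu\ge1/(288N)$ and $\mu\ge1/(32\Delta^2)$. So such a vector exists, and Lemma 6 applies. ∎

**Corollary 1 (Sharp Order).** For $N\ge2\cdot10^6$, the least algebraic connectivity $\mu^*(N)$ of a cluster-free graph on $N$ vertices satisfies

$$
\frac1{288N}\le\mu^*(N)\le\frac{10^6}N.
$$

*Proof:* The upper bound is Theorem 1, and the lower bound is Theorem 2. ∎

**Remark 3 (Scope of Sharpness).** Corollary 1 determines the order of $\mu^*(N)$, but the two constants are far apart and have not been optimized. Theorem 2 also shows that any family of cluster-free graphs with $\mu\to0$ must have unbounded degrees. We do not prove that the order $1/\Delta^2$ is optimal, since $\mathcal G_N$ has $\Delta$ of order $N$.

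## VI. Conclusion

For odd sigmoids that are concave on the positive side, the condition $K\lambda_{N-1}>1$ creates clustered equilibria but may never make one stable. On the graphs $\mathcal G_N$, such equilibria exist from gain $1+O(1/N)$ onward, and yet almost every trajectory reaches consensus at every gain. The example is extremal in order: below algebraic connectivity $1/(288N)$, the saturation and the hyperbolic tangent have stable clusters at high gain on every graph.

The construction relies on very unequal degrees. It remains open whether cluster-free regular graphs can have $\mu\to0$, and whether $N\mu^*(N)$ has a limit.

## Appendix

### A. Proof of Lemma 2-iv)

Consider the energy [14]

$$
W(x)=\sum_i d_i\Big(x_is(x_i)-\int_0^{x_i}s(u)\,du\Big)-\tfrac12\,s(x)^\top A\,s(x).
$$

Along a trajectory, $y=s(x)$ is Lipschitz in time. For almost every $t$,

$$
\dot W=\sum_i d_i\big(x_i-(Py)_i\big)\dot y_i=-\sum_i d_i\dot x_i\dot y_i\le-\frac1K\sum_i d_i\dot y_i^2,
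$$

because the slopes of $s$ lie in $[0,K]$. Hence $W$ is non-increasing, and it is constant on each $\omega$-limit set.

Through every point of such a set passes a trajectory that is defined for all $t\in\mathbb R$ and stays in the set. Along it, $y$ is constant by the inequality above. The only solution of $\dot x=Py-x$ that is bounded on $\mathbb R$ is the constant $Py$. The point is therefore an equilibrium. ∎

### B. Proof of Proposition 1

Since $s(u)=Ku+o(u)$, we have

$$W(x)=\tfrac K2\big(x^\top Dx-Kx^\top Ax\big)+o(\|x\|^2).$$

On the plane spanned by $\mathbf 1$ and an eigenvector for $\lambda_{N-1}$, we have $x^\top Ax\ge\lambda_{N-1}x^\top Dx$. As $K\lambda_{N-1}>1$, the energy is negative on a small circle of this plane centered at $\mathbf 0$. No trajectory starting on the circle has $\mathbf 0$ as an $\omega$-limit point, since $W(\mathbf 0)=0$.

Suppose that there is no NFSE. By Lemma 2, the circle is then covered by the basins of $c\mathbf 1$ and $-c\mathbf 1$. These basins are disjoint and open, and $x\mapsto-x$ exchanges them, so both meet the circle. This contradicts the connectedness of the circle. ∎

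## References

[1] R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, "Multiagent decision-making dynamics inspired by honeybees," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 2, pp. 793–806, 2018.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1415–1430, 2023.

[3] A. Fontan and C. Altafini, "Multiequilibria analysis for a class of collective decision-making networked systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, pp. 1931–1940, 2018.

[4] A. Couthures, G. Bainier, V. S. Varma, S. Lasaulce, and I.-C. Morărescu, "From consensus to robust clustering: Multi-agent systems with nonlinear interactions," arXiv:2511.21228, 2025.

[5] A. Couthures, A. V. Jayakumar, V. S. Varma, I.-C. Morărescu, S. Lasaulce, and A. Girard, "Social learning community detection with nonlinear interaction," arXiv:2606.00268, 2026.

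[6] A. Couthures, I.-C. Morărescu, V. S. Varma, S. Lasaulce, and A. Girard, "Recursive neighbor pruning: Decentralized community detection with certified behavior from saturated opinion dynamics," arXiv:2610.34316, 2026.

[7] A. Fontan and C. Altafini, "The role of frustration in collective decision-making dynamical processes on multiagent signed networks," arXiv:2105.11396, 2021.

[8] M. Boudourides, "Collective hysteresis and multistability in threshold networks," arXiv:2609.10580, 2026.

[9] R. G. Casten and C. J. Holland, "Instability results for reaction diffusion equations with Neumann boundary conditions," *J. Differential Equations*, vol. 27, pp. 266–273, 1978.

[10] H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations," *Publ. Res. Inst. Math. Sci.*, vol. 15, pp. 401–454, 1979.

[11] J. P. Keener, "Propagation and its failure in coupled systems of discrete excitable cells," *SIAM J. Appl. Math.*, vol. 47, pp. 556–572, 1987.

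[12] J.-G. Caputo, G. Cruz-Pacheco, and P. Panayotaros, "Bistable reaction–diffusion on a network," *J. Phys. A*, vol. 48, 075102, 2015.

[13] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[14] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, pp. 3088–3092, 1984.

[15] M. W. Hirsch and H. Smith, "Monotone dynamical systems," in *Handbook of Differential Equations: Ordinary Differential Equations*, vol. 2, Elsevier, 2006, pp. 239–357.

[16] G. B. Ermentrout and J. B. McLeod, "Existence and uniqueness of travelling waves for a neural network," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 123, pp. 461–478, 1993.

[17] H. Berestycki, J. Bouhours, and G. Chapuisat, "Front blocking and propagation in cylinders with varying cross section," *Calc. Var. Partial Differential Equations*, vol. 55, art. 44, 2016.

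[18] N. Linial and S. Louis, "Asymptotically almost every $2r$-regular graph has an internal partition," arXiv:1708.04162, 2017.

[19] F. R. K. Chung, *Spectral Graph Theory*. American Mathematical Society, 1997.
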